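# SOLVING INVERSE QP PROBLEMS WITH KNOWN LOG-CONCAVE COST NOISE IN POLYNOMIAL TIME AT A NEARLY OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a convex quadratic objective in $n$ variables from $N$ independent, identically distributed observations. Each observation consists of a polyhedron and the optimal solution over it after an unobserved perturbation of the cost vector. When the perturbation has a known log-concave density, we show that the likelihood is log-concave in the Hessian and the cost vector jointly. We give an estimator whose distribution of solutions has squared Hellinger error $O(n^2\ln(2nN/\delta)/N)$ with probability $1-\delta$. The parameters must lie in a known compact convex set, but the constant is independent of this set, of the polyhedra and of the noise level. For Gaussian noise the rate is optimal up to the logarithm. The estimator needs polynomially many real arithmetic operations and calls to routines for the density and the parameter set. In contrast, for Gaussian noise of unknown covariance, the model cannot be fitted in polynomial time unless NP = RP. Under the noisy XOR hypothesis its solutions cannot even be predicted in polynomial time, for covariances in any fixed neighborhood of the identity.

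*Mathematics subject classification:* 90C20, 90C60, 62F10, 68Q32.

*Key words:* Inverse optimization, Quadratic programming, Random utility, Log-concavity, Quantitative Helly theorem, Minimax rate.

## 1. Introduction

Inverse optimization infers the objective of a decision maker from decisions that are known to be optimal. A single decision can always be explained exactly. Many decisions usually cannot, because costs vary between individuals and occasions in ways that the observer does not see. One then wants an objective that explains their distribution, and one wants to know how much data and computation are needed to find it.

The subject goes back to Burton and Toint [5]. Zhang and Zhang [27] and Xiao and Zhang [26] treated the quadratic program

$$\mathrm{QP}(G,c,\Omega)\qquad \min\ \tfrac12x^TGx+c^Tx\quad\text{s.t.}\quad x\in\Omega:=\{x'\in\mathbb R^n: Ax'\ge b\}. \tag{1.1}$$

For one observed solution $x^0$ with active rows $A_0$, they project an estimate of $(G,c)$ onto the cone

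$$\{(G,c):\ G\succeq0,\ Gx^0+c=A_0^Tu\ \text{ for some }u\ge0\}. \tag{1.2}$$

The smoothing Newton method of [26] does this with quadratic convergence when $A_0$ has full row rank. For $N$ noiseless observations and $d$ parameters, Fatemi et al. [7] proved tight generalization bounds of order $d/N$. Aswani et al. [3] and Li et al. [13] analyzed errors added to the decisions. Chan et al. [6] took a Bayesian approach that also covers errors added to the parameters.

We consider errors in the cost vector. The data are pairs $(\Omega_t,x_t)$, $t=1,\dots,N$, where

$$x_t\ \text{ solves }\ \mathrm{QP}(G^*,c^*+\xi_t,\Omega_t). \tag{1.3}$$

We make the following assumptions.

**(A1)** The nonempty polyhedra $\Omega_t$ are drawn independently from an arbitrary unknown distribution, called the *design*. The unobserved vectors $\xi_t$ are independent of each other and of the polyhedra. They have a known log-concave density $\rho$ with mean zero and identity covariance.

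**(A2)** The parameter $\theta^*=(G^*,c^*)$ lies in a known compact convex set $\Theta\subset\mathbb S^n_+\times\mathbb R^n$ of dimension $d\ge1$, and the problem in (1.3) is solvable almost surely.

Thus $d\le n(n+3)/2$. Any known nonsingular covariance reduces to the identity by a linear change of variables. An unknown noise level is also covered, since noise $\sigma\xi_t$ gives the same data as noise $\xi_t$ with parameter $\theta^*/\sigma$.

Models of the form (1.3) are classical in econometrics. Examples are the Kuhn–Tucker demand model of Wales and Woodland [25], the symmetric case of Amemiya's simultaneous Tobit model [2], and the multinomial probit model. Their likelihoods contain integrals whose dimension grows with the number of active constraints.

If $G^*$ is known, an observation says that $c^*+\xi_t$ lies in a known convex cell. Fotakis et al. [9] and Kalavasis et al. [12] estimate a Gaussian mean from such cells under a quantitative identifiability condition. Fenchel–Young losses [4, 14] give other convex estimators of the linear part. When $G^*$ is unknown, as in [26], the cells themselves are unknown. To our knowledge, no estimator with polynomial time and sample bounds was available for this case.

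Let $P_\theta$ be the law of $(\Omega,x)$ under $\theta$, and let $h(\theta)\in[0,1]$ be its Hellinger distance from $P_{\theta^*}$. The total variation distance is at most $\sqrt2\,h(\theta)$, so $h$ controls every predicted probability, including those of the active sets. We prove the following.

- Under (A1) and (A2), with probability at least $1-\delta$ our estimator satisfies
$$h^2(\hat\theta)\le C\,\frac{d\ln(2nN/\delta)}{N}, \tag{1.4}$$
where $C$ is an absolute constant. No constraint qualification, strict convexity or identifiability is required. The running time is polynomial in the real-number model, given routines for $\rho$ and $\Theta$ and rational constraint matrices (Theorems 3.1 and 3.2).
- For Gaussian noise and $d$ of order $n^2$, the rate is optimal up to the logarithm (Theorem 4.1). Under an explicit condition on the active sets, it also gives error bounds for $G^*$ and $c^*$ (Corollary 3.1).
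- If the covariance of Gaussian noise is unknown, there is no polynomial-time estimator unless NP = RP (Theorem 4.2). Under the noisy XOR hypothesis there is no polynomial-time predictor of any form, even for covariances near the identity (Theorem 4.3).

Since (1.4) does not involve the size of $\Theta$, it is uniform as the noise level tends to zero. The estimator uses at most $2d+1$ selected observations only as constraints of the type (1.2), and the others only through their likelihood. This combines sample compression [15], Naszódi's proof of the quantitative Helly theorem [19], and the square-root likelihood argument for posterior distributions [28]. The results are theoretical, and we have not optimized the degree of the polynomial running time.

We use the following notation. The norm $\|\cdot\|$ is Euclidean on vectors and Frobenius on matrices and pairs $(G,c)$. The closed unit ball is $\mathbb B$, and the coordinate vectors are $e_i$. The affine hull of $\Theta$ is identified isometrically with $\mathbb R^d$. For a nonempty face $F$ of $\Omega$, let $A_F$ consist of the rows active on all of $F$, and put

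$$L_F:=\ker A_F,\qquad C_F:=\{A_F^Tu:u\ge0\}.$$

The cone $C_F$ spans $L_F^\perp$, and integrals over it use Lebesgue measure on $L_F^\perp$. We write $G_F$ for the matrix of the form $G$ in an orthonormal basis of $L_F$. In dimension zero, a determinant is $1$ and an integral is an evaluation.

Section 2 collects tools from convex geometry. Section 3 presents the estimator and its analysis, and Section 4 contains the lower bounds.

## 2. Preliminary

We always use the upper semicontinuous version of $\rho$.

**Lemma 2.1.** *The following statements hold.*

(1) *Integrating a log-concave function over some of its variables gives a log-concave function.*

(2) *If $f$ is log-concave on $\mathbb R^D$, then $\sqrt{f(y)}\int\sqrt f\le2^D\int f$ for every $y$.*

(3) *Under* (A1), *$\max\rho\le e^n\rho(0)$, $\rho(0)\ge2^{-7n}$, and $\rho\ge2^{-n}\rho(0)$ on $\frac19\mathbb B$. Each coordinate of $\xi_t$ exceeds $s$ in absolute value with probability at most $e^{1-s}$.*

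Part (1) is Prékopa's theorem [22]. Part (2) follows by integrating $\sqrt{f(y)f(y')}\le f((y+y')/2)$ over $y'$. The first bound in (3) is from [10], and the others are from [17, Section 5].

Computations in Sections 2 and 3 are in the real-number model, where arithmetic operations, square roots, comparisons and uniform random numbers have unit cost. We use the rounding and sampling algorithms of Lovász and Vempala [16, 17] in the following form.

**Lemma 2.2.** *Let $f$ be a log-concave function on $\mathbb R^D$ given by an evaluation routine. Suppose that a point $a$ and a number $\Lambda\ge1$ are given such that, for some $M>0$,*

$$f\ge Me^{-\Lambda}\ \text{ on }a+e^{-\Lambda}\mathbb B,\qquad f(y)\le M\exp\big(\Lambda-e^{-\Lambda}\|y-a\|\big)\ \text{ for all }y.$$

*Then one can sample within total variation distance $\eta$ of $f/\int f$ using a number of operations and evaluations polynomial in $D$, $\Lambda$ and $1/\eta$.*

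These hypotheses bound three quantities by the exponential of a polynomial in $D$ and $\Lambda$: the second moment about $a$, the inverse inradius of the level sets of probability at least $1/8$, and $\sup f/f(a)$. Only their logarithms enter the cost of rounding and sampling.

A *separation routine* for a closed convex set either confirms that a given point belongs to the set, or returns a linear inequality that holds on the set and fails at the point. The second part of the next lemma is a constructive variant of [19], with weaker constants.

**Lemma 2.3.** *Let $S_0,\dots,S_N\subset\mathbb R^D$ be closed convex sets with separation routines. Suppose that $S_0\subset[-B,B]^D$ and that $K:=\bigcap_{t=0}^NS_t$ contains a ball of radius $b>0$. With a number of operations and calls polynomial in $D$, $N$ and $\ln(2B/b)$, one can find*

(1) *the center of a ball of radius $b/(2D^{3/2})$ contained in $K$;*

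(2) *a set $J\subset\{1,\dots,N\}$ with $|J|\le2D+1$ and*

$$\operatorname{vol}\Big(S_0\cap\bigcap_{t\in J}S_t\Big)\le(3D)^{7D}\operatorname{vol}K. \tag{2.1}$$

*Proof.* We run the shallow-cut ellipsoid method [11, Chapter 3], starting from the ball circumscribed about the cube. In coordinates where the current ellipsoid is $\mathbb B$, test the points $\pm e_i/(2D)$. If one lies outside some $S_t$, the returned inequality implies $g^Ty\le1/(2D)$ for a unit vector $g$. This part of $\mathbb B$ lies in an explicit ellipsoid of volume at most $e^{-1/(8D+8)}\operatorname{vol}\mathbb B$, which becomes the next iterate. All tests therefore succeed after $O(D^2\ln(2DB/b))$ iterations.

The final ellipsoid contains the polytope $Q\supset K$ defined by the cube and the returned inequalities. Its concentric copy scaled by $s:=1/(2D^{3/2})$ lies in the convex hull of the test points, and hence in $K$. Its semiaxes are at least $b$, which proves (1).

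Now use coordinates in which the final ellipsoid is $\mathbb B$. The test points give $\operatorname{vol}K\ge D^{-D}/D!\ge D^{-2D}$. Write the inequalities of $Q$ as $g_j^Ty\le1$. Since $s\mathbb B\subset Q\subset\mathbb B$,

$$\|g_j\|\le1/s,\qquad \max_jg_j^Tu\ge\|u\|\quad\text{for all }u. \tag{2.2}$$

By (2.2) we can successively choose $b_1,\dots,b_D$ among the $g_j$, each at distance at least $1$ from the span of its predecessors. Then $|\det(b_1,\dots,b_D)|\ge1$.

Set $u_0:=-2\sum_ib_i$. Given $u_l\ne0$, choose $g$ among the $g_j$ with $g^Tu_l\ge\|u_l\|$, and put

$$\lambda_l:=g^Tu_l/\|g\|^2,\qquad u_{l+1}:=u_l-\lambda_lg.$$

Then $0\le\lambda_l\le\|u_l\|$ and $\|u_{l+1}\|^2\le(1-s^2)\|u_l\|^2$, so $\sum_l\lambda_l\le4D/s^3$. After polynomially many steps we have $\|u_l\|\le s^D$. Cramer's rule then gives $u_l=\sum_i\gamma_ib_i$ with $|\gamma_i|\le1$. Collecting terms, we obtain

$$\sum_j\mu_jg_j=-\sum_i(2+\gamma_i)b_i,\qquad \mu_j\ge0,\qquad\sum_j\mu_j\le4D/s^3 .$$

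By Carathéodory's elimination we may assume that at most $D+1$ of the $\mu_j$ are nonzero.

Keep the inequalities with $\mu_j>0$ and those of $b_1,\dots,b_D$. Let $J$ list the sets, other than $S_0$, that produced them. If $y$ satisfies the kept inequalities, then the numbers $y_i':=1-b_i^Ty$ are nonnegative and

$$\sum_iy_i'\le\sum_i(2+\gamma_i)y_i'\le3D+\sum_j\mu_j\le7D/s^3.$$

The set of such $y$ has volume at most $(7D/s^3)^D/D!\le(56e\,D^{9/2})^D$. Comparison with $\operatorname{vol}K\ge D^{-2D}$ proves (2.1). □

## 3. Sampling Method

We first compute the likelihood. Let $\mu_\Omega$ be the sum of the Lebesgue measures on the relative interiors of the faces of $\Omega$.

**Proposition 3.1.** *Let $\theta=(G,c)$ with $G\succeq0$. Almost surely, $\mathrm{QP}(G,c+\xi,\Omega)$ has at most one solution. With respect to $\mu_\Omega$, the solution has density*

$$p_\theta(x\mid\Omega)=\det(G_F)\int_{C_F}\rho(v-Gx-c)\,dv,\qquad x\in\operatorname{ri}F, \tag{3.1}$$

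*whose total mass is the probability of solvability. For all $\Omega$ and $x$, this is a log-concave function of $\theta\in\mathbb S^n_+\times\mathbb R^n$.*

*Proof.* The optimal value is concave in $\xi$, and every solution is a supergradient. A concave function is differentiable almost everywhere in the interior of its domain, and the boundary of that domain is a null set. This gives uniqueness.

A point $x\in\operatorname{ri}F$ is optimal exactly when $\xi=v-Gx-c$ for some $v\in C_F$. The affine map $(x,v)\mapsto v-Gx-c$ from $\operatorname{aff}F\times L_F^\perp$ to $\mathbb R^n$ is block triangular with respect to $L_F\oplus L_F^\perp$. Its Jacobian has absolute value $\det G_F$. If this is positive, a change of variables gives (3.1). If it is zero, the image is a null set and (3.1) again holds.

Finally, $\det G_F$ is log-concave on $\mathbb S^n_+$. The function $1_{C_F}(v)\rho(v-Gx-c)$ is log-concave in $(\theta,v)$, so Lemma 2.1(1) applies to the integral. □

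Special cases of (3.1) appear in [2, 25]. Concavity in a location parameter is known from [9, 21], and the role of the determinant is the same as in displacement convexity [18].

Since $\rho$ decays exponentially, (3.1) is bounded on $\Theta$ for fixed $\Omega$ and $x$. Counting unsolvability as an additional outcome, we have

$$h^2(\theta)=1-\mathbb E_\Omega\int\sqrt{p_\theta\,p_{\theta^*}}\,d\mu_\Omega. \tag{3.2}$$

Let $F_t$ be the face of $\Omega_t$ with $x_t\in\operatorname{ri}F_t$, and write $C_t:=C_{F_t}$. The estimator is defined as follows.

**Algorithm 3.1.**

**Step 1** *Given $\delta\in(0,1)$, put $w:=1+\lceil\log_2(8nN/\delta)\rceil$ and*

$$S_t:=\{(G,c)\in\Theta:\ \|v-Gx_t-c\|_\infty\le2w\ \text{ for some }v\in C_t\}.$$

*Write $K_J:=\Theta\cap\bigcap_{t\in J}S_t$ and $K:=K_{\{1,\dots,N\}}$.*

**Step 2** *Use Lemma 2.3 to find $J$ with $|J|\le2d+1$ and $\operatorname{vol}K_J\le(3d)^{7d}\operatorname{vol}K$.*

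**Step 3** *Return a random point $\hat\theta\in K_J$ with density proportional to $\prod_{t\notin J}p_\theta(x_t\mid\Omega_t)$.*

The algorithm fails if $\operatorname{vol}K=0$ or if the density in Step 3 cannot be normalized. Our probability bounds include these cases. For the analysis, define

$$R:=2n+2\ln\frac{16N}{\delta},\qquad U:=\{z:\rho(z)\ge e^{-R}\rho(0)\},\qquad r:=\frac{\delta}{288\,nN}.$$

Let $\mathcal E$ be the event that $\|\xi_t\|_\infty\le w$ and $\xi_t+r\mathbb B\subset U$ for all $t$.

**Proposition 3.2.** *The event $\mathcal E$ has probability at least $1-\delta/4$. On $\mathcal E$, the set $K$ contains a neighborhood of $\theta^*$ relative to $\Theta$.*

*Proof.* By Lemma 2.1(2),

$$\mathbb P(\xi\notin U)\le\sqrt{e^{-R}\rho(0)}\int\sqrt\rho\le2^ne^{-R/2}\le\frac{\delta}{16N}.$$

Let $\gamma:=9r$. Log-concavity and Lemma 2.1(3) give $\rho((1-\gamma)z)\ge e^{-\gamma n}\rho(z)$. Hence

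$$\mathbb P\big(\xi\in(1-\gamma)U\big)\ge(1-\gamma)^ne^{-\gamma n}\,\mathbb P(\xi\in U)\ge\mathbb P(\xi\in U)-2\gamma n\ge1-\frac{\delta}{8N}.$$

The set $U$ is convex and contains $\frac19\mathbb B$, so $(1-\gamma)U+r\mathbb B\subset U$. Also $\mathbb P(\|\xi\|_\infty>w)\le ne^{1-w}\le\delta/(8N)$. A union bound proves the first claim.

The vector $v_t^*:=G^*x_t+c^*+\xi_t$ belongs to $C_t$. On $\mathcal E$ it certifies $\theta\in S_t$ for every $\theta\in\Theta$ with $\|\theta-\theta^*\|\le w/(1+\|x_t\|)$. □

The next proposition is the key estimate. However large or elongated $K$ is, contracting it toward $\theta^*$ by a polynomial factor makes all its points almost as likely as $\theta^*$.

**Proposition 3.3.** *Let $\varepsilon:=\varepsilon_1\varepsilon_2$, where $\varepsilon_1:=r/(3w\sqrt n)$ and $\varepsilon_2:=1/(N(3n+R))$. On $\mathcal E$,*

$$p_\theta(x_t\mid\Omega_t)\ge e^{-1/N}p_{\theta^*}(x_t\mid\Omega_t)\qquad\text{for all }t\text{ and all }\theta\in\theta^*+\varepsilon(K-\theta^*). \tag{3.3}$$

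*Proof.* Write $\theta=(1-\varepsilon_2)\theta^*+\varepsilon_2\theta'$ and $\theta'=(1-\varepsilon_1)\theta^*+\varepsilon_1\theta''$ with $\theta''\in K$. Fix $t$, and choose $v''\in C_t$ such that $z'':=v''-G''x_t-c''$ satisfies $\|z''\|_\infty\le2w$. Then $v':=(1-\varepsilon_1)v_t^*+\varepsilon_1v''$ lies in $C_t$, and

$$z':=v'-G'x_t-c'=\xi_t+\varepsilon_1(z''-\xi_t)\in\xi_t+r\mathbb B\subset U .$$

It follows that, for every $z$,

$$\rho\big((1-\varepsilon_2)z+\varepsilon_2z'\big)\ge\rho(z)\Big(\frac{\rho(z')}{\max\rho}\Big)^{\varepsilon_2}\ge e^{-\varepsilon_2(n+R)}\rho(z).$$

Let $k:=\dim F_t$. Restricting the integral in (3.1) to $(1-\varepsilon_2)C_t+\varepsilon_2v'\subset C_t$ gives

$$\int_{C_t}\rho(v-Gx_t-c)\,dv\ge(1-\varepsilon_2)^{n-k}e^{-\varepsilon_2(n+R)}\int_{C_t}\rho(v-G^*x_t-c^*)\,dv .$$

Moreover $G\succeq(1-\varepsilon_2)G^*$, so $\det G_{F_t}\ge(1-\varepsilon_2)^k\det G^*_{F_t}$. Multiplying these bounds and using $1-\varepsilon_2\ge e^{-2\varepsilon_2}$ proves (3.3). □

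**Theorem 3.1.** *Under* (A1) *and* (A2), *with probability at least $1-3\delta/4$, Algorithm 3.1 returns a point $\hat\theta$ satisfying (1.4), where $C$ is an absolute constant.*

*Proof.* Fix any index set $J$ with $|J|\le2d+1$. Let $\nu_J$ be the uniform distribution on $K_J$, or the zero measure if $\operatorname{vol}K_J=0$. Define

$$f_J(\theta):=\prod_{t\notin J}\frac{p_\theta(x_t\mid\Omega_t)}{p_{\theta^*}(x_t\mid\Omega_t)},\qquad Y_J:=\int\sqrt{f_J}\;e^{(N-|J|)h^2}\,d\nu_J .$$

The denominators are positive almost surely. The measure $\nu_J$ depends only on the observations in $J$, and $f_J$ only on the others. By (3.2),

$$\mathbb E\sqrt{f_J(\theta)}=(1-h^2(\theta))^{N-|J|}\le e^{-(N-|J|)h^2(\theta)},$$

so $\mathbb EY_J\le1$. There are at most $(N+1)^{2d+1}$ such sets. Hence, with probability at least $1-\delta/4$,

$$Y_J\le4(N+1)^{2d+1}/\delta\qquad\text{for all of them}. \tag{3.4}$$

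Assume (3.4) and $\mathcal E$, and let $J$ be the set chosen in Step 2. The set $\theta^*+\varepsilon(K-\theta^*)$ lies in $K_J$ and has $\nu_J$-measure at least $\varepsilon^d(3d)^{-7d}$. By Proposition 3.3, $f_J\ge e^{-1}$ on it. Thus Step 3 is well defined, and

$$\int\sqrt{f_J}\,d\nu_J\ge e^{-1/2}\varepsilon^d(3d)^{-7d}. \tag{3.5}$$

The function $f_J1_{K_J}$ is log-concave by Proposition 3.1. Lemma 2.1(2) therefore bounds the density of $\hat\theta$ with respect to $\nu_J$:

$$\frac{f_J(\theta)}{\int f_J\,d\nu_J}\le2^d\,\frac{\sqrt{f_J(\theta)}}{\int\sqrt{f_J}\,d\nu_J}.$$

Together with (3.4) and (3.5), this gives

$$\mathbb E\big[e^{(N-|J|)h^2(\hat\theta)}\mid\text{data}\big]\le\frac{4e^{1/2}}{\delta}(N+1)^{2d+1}\Big(\frac{2(3d)^7}{\varepsilon}\Big)^d=:Z .$$

By Markov's inequality and $h^2\le1$, with conditional probability at least $1-\delta/4$ we have

$$Nh^2(\hat\theta)\le2d+1+\ln(4Z/\delta).$$

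Since $d\le2n^2$ and $\ln(1/\varepsilon)=O(\ln(2nN/\delta))$, this proves (1.4). □

With $J=\emptyset$, the same proof would leave the term $\ln(\operatorname{vol}\Theta/\operatorname{vol}K)$, which has no bound in terms of $n$ and $N$. Step 2 removes this term.

We now turn to the running time. None of the integrals in (3.1) has to be evaluated.

**Theorem 3.2.** *Assume* (A1) *and* (A2), *and suppose that*

(i) *the constraint matrices of the $\Omega_t$ are rational, of total bit length $\ell_0$;*

(ii) *$\Theta$ has a separation routine, its elements have norm at most $B$, and it contains a $d$-dimensional ball of radius $1/B$, for a given $B\ge2$;*

(iii) *$\rho$ has an evaluation routine, and its superlevel sets have a separation routine.*

*Put $\ell:=n+N+\ell_0+1/\delta+\ln B+\ln(2+\max_t\|x_t\|)$. Then a point that satisfies (1.4) with probability at least $1-\delta$ can be computed with a number of operations and calls polynomial in $\ell$.*

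For Gaussian noise and $\Theta=\{0\preceq G\preceq LI,\ \|c\|\le L\}$, the routines in (ii) and (iii) are elementary.

*Proof.* We write poly for a polynomial in $\ell$. It suffices to bound the work on $\mathcal E$, since the computation can be stopped when this bound is exceeded.

Separation for $C_t$ and $S_t$ reduces to separation for $\Theta$ and to linear programs with a rational matrix and a real right-hand side. These programs and their duals can be solved in poly operations [24]. By (ii) and the proof of Proposition 3.2, $K$ contains a ball of radius $e^{-\mathrm{poly}}$. Hence Step 2 is polynomial by Lemma 2.3.

For Step 3, introduce a variable $v_t\in L_{F_t}^\perp$ for each $t\notin J$ and put

$$f(\theta,v):=1_{K_J}(\theta)\prod_{t\notin J}\det(G_{F_t})\,1_{C_t}(v_t)\,\rho(v_t-Gx_t-c).$$

This is a log-concave function of at most $d+nN$ variables that can be evaluated in poly operations. Its normalized $\theta$-marginal is the law in Step 3. We verify the hypotheses of Lemma 2.2 with

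$$M:=\prod_{t\notin J}\Big(\rho(0)\max_{\theta\in\Theta}\det G_{F_t}\Big),$$

which is positive almost surely.

*Upper bound.* By Lemma 2.1(3), the convex set $\{\rho\ge2^{-n}\rho(0)\}$ contains $\frac19\mathbb B$ and has volume at most $2^{8n}$. Its diameter is therefore at most $e^{\mathrm{poly}}$. Log-concavity along rays gives

$$\rho(z)\le\rho(0)\exp\big(2n-e^{-\mathrm{poly}}\|z\|\big). \tag{3.6}$$

On $\Theta$, both $\|\theta\|$ and $\|Gx_t+c\|$ are at most $e^{\mathrm{poly}}$. Thus (3.6) yields the required upper bound on $f$, with $\Lambda=\mathrm{poly}$, for any $a$ of norm at most $e^{\mathrm{poly}}$.

*Lower bound.* Consider the closed convex set

$$V:=\{(\theta,v):\ \theta\in K_J,\ v_t\in C_t,\ v_t-Gx_t-c\in U\ \text{ for }t\notin J\}.$$

It has a separation routine, and by (3.6) its points have norm at most $e^{\mathrm{poly}}$.

Each $C_t$ is generated by rational vectors of bit length at most $\ell_0$. So the convex set $\Theta\times\prod_{t\notin J}C_t$ contains a ball of radius $e^{-\mathrm{poly}}$ within distance $e^{\mathrm{poly}}$ of $(\theta^*,v^*)$. On $\mathcal E$, all points of this product within distance $r/(2+\max_t\|x_t\|)$ of $(\theta^*,v^*)$ belong to $V$. Contracting the ball toward $(\theta^*,v^*)$ shows that $V$ contains a ball of radius $e^{-\mathrm{poly}}$. Lemma 2.3(1) then finds a ball $a+b\mathbb B\subset V$ with $b\ge e^{-\mathrm{poly}}$.

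Let $(\theta,v)\in a+\frac b2\mathbb B$ and $\tau:=b/(b+4B)$. The ball of radius $b/2$ about $\theta$ lies in $\Theta$. Hence for every $\theta''\in\Theta$ we can write $\theta=(1-\tau)\theta'+\tau\theta''$ with $\theta'\in\Theta$, and so $G\succeq\tau G''$. It follows that

$$f(\theta,v)\ge M(\tau^ne^{-R})^N\ge Me^{-\mathrm{poly}}.$$

We now apply Lemma 2.2 with $\eta=\delta/4$ and return the $\theta$-component of the sample. Theorem 3.1 completes the proof. □

The parameter need not be identifiable for an arbitrary design. For Gaussian noise, the next proposition shows which part of it is recovered. Let $\Pi$ be the orthogonal projector onto the null space of the active rows at a random observation $(\Omega,x)\sim P_{\theta^*}$.

**Proposition 3.4.** *Let $\rho$ be Gaussian, let $0\preceq G,G^*\preceq LI$ with $L>0$, and put $H:=G-G^*$ and $u:=c-c^*$. Then*

$$\mathbb E\min\{1,\Delta\}\le18\,h^2(\theta),\qquad\text{where }\ \Delta:=\|\Pi(Hx+u)\|^2+L^{-2}\|\Pi H\Pi\|^2. \tag{3.7}$$

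*Proof.* Let $p$, $p^*$ and $\bar p$ be the densities at $\theta$, $\theta^*$ and their midpoint $(\bar G,\bar c)$. Since $C_F\subset L_F^\perp$, formula (3.1) is the product of $\det G_F$, of $\exp(-\frac12\|\Pi(Gx+c)\|^2)$, and of a log-concave function of $\theta$.

Where $pp^*>0$, let $\lambda_i$ be the eigenvalues of $\frac12\bar G_F^{-1/2}H_F\bar G_F^{-1/2}$. Then

$$\frac{\sqrt{\det G_F\det G_F^*}}{\det\bar G_F}=\prod_i\sqrt{1-\lambda_i^2}\le\exp\Big(-\frac{\|\Pi H\Pi\|^2}{8L^2}\Big).$$

Applying the parallelogram identity to the second factor, we get $\sqrt{pp^*}\,e^{\Delta/8}\le\bar p$. Integration gives $\int\sqrt{pp^*}\,\Delta\le8h^2(\theta)$. Finally,

$$p^*\le2\sqrt{pp^*}+(\sqrt p-\sqrt{p^*})^2,$$

and the last term has integral at most $2h^2(\theta)$. Multiplying by $\min\{1,\Delta\}$ and integrating proves (3.7). □

**Corollary 3.1.** *Let $\rho$ be Gaussian and $G\preceq LI$ on $\Theta$. Suppose that, for some $\alpha>0$, $\mathbb E\|\Pi H\Pi\|^2\ge\alpha\|H\|^2$ for all $H\in\mathbb S^n$. If $h:=h(\hat\theta)$ satisfies $18h^2<\alpha$, then*

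$$\|\hat G-G^*\|^2\le\frac{18L^2h^2}{\alpha}.$$

*If in addition $\mathbb Exx^T\preceq sI$, then*

$$\min\{1,\|\hat c-c^*\|^2\}\le\frac{36h^2}{\alpha}\Big(1+\frac{sL^2}{\alpha}\Big).$$

*Proof.* If $0\le X\le X_0$ for a constant $X_0$ and $\mathbb EX\ge\alpha X_0$, then $\mathbb E\min\{1,X\}\ge\alpha\min\{1,X_0\}$. Taking $X=\|\Pi H\Pi\|^2/L^2$ and $X_0=\|H\|^2/L^2$ in (3.7) gives the first bound.

The hypothesis applied to $uu^T$ gives $\mathbb E\|\Pi u\|^2\ge\alpha\|u\|^2$. Since $\min\{1,\|\Pi u\|^2\}\le2\min\{1,\Delta\}+2\|Hx\|^2$, we obtain $\alpha\min\{1,\|u\|^2\}\le36h^2+2s\|H\|^2$. □

For bound constraints, the hypothesis says that any two variables lie strictly between their bounds simultaneously with probability at least $\alpha$. The whole Hessian is then recovered with squared error $O(L^2n^2\ln(2nN/\delta)/(\alpha N))$, once the right side of (1.4) is below $\alpha/18$. This holds even if the polyhedron never changes and every observation has many active constraints.

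## 4. Lower Bounds

We first show that the rate (1.4) cannot be improved by more than its logarithm.

**Theorem 4.1.** *Let $\rho$ be Gaussian, $\Omega=\mathbb R^n$ and $c^*=0$. For every estimator of $P_{\theta^*}$ from $N$ observations, there is a matrix $G^*$ with $\frac12I\preceq G^*\preceq2I$ for which the expected squared Hellinger error is at least $C'\min\{1,n^2/N\}$. Here $C'>0$ is an absolute constant.*

*Proof.* This is the usual hypercube argument. Put $\tau:=\frac1{20}\min\{1/n,N^{-1/2}\}$ and $G_\omega:=I+\tau\omega$, where $\omega$ ranges over the symmetric sign matrices. If $\omega$ and $\omega'$ differ in $k$ of their $n(n+1)/2$ free entries, Proposition 3.4 with $L=2$ shows that their squared Hellinger distance is at least $k\tau^2/18$.

If $k=1$, put $X:=(G_{\omega'}-G_\omega)G_\omega^{-1}$. The Kullback–Leibler divergence between the laws $\mathcal N(0,G_\omega^{-2})$ and $\mathcal N(0,G_{\omega'}^{-2})$ is

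$$\tfrac12\|X\|^2+\operatorname{Tr}X-\ln\det(I+X)\le\tfrac32\|X\|^2\le14\tau^2 .$$

By Pinsker's inequality, the laws of the two samples are within total variation distance $1/2$. Assouad's lemma [23, Theorem 2.12] shows that every estimator of $\omega$ makes at least $n(n+1)/8$ errors in expectation for some $\omega$. Replacing an estimated law by the nearest member of the family at most doubles its Hellinger error, and the claim follows. □

In the rest of this section, $\xi_t\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ unknown. We take $(G^*,c^*)=(0,0)$ and rational polytopes, so the observations are rational vertices. An algorithm is *polynomial* if it is a randomized Turing machine whose sample size and running time are polynomial in $n$, in the largest bit length of the polytopes, and in $1/\eta$ when an accuracy $\eta$ is prescribed.

**Theorem 4.2.** *Unless* NP = RP, *there is no polynomial algorithm that, for every design and every $\Sigma\succ0$, returns with probability at least $2/3$ a triple $(\hat G,\hat c,\hat\Sigma)$, with $\hat G\succeq0$ and $\hat\Sigma\succ0$, whose law of $(\Omega,x)$ is within total variation distance $\eta$ of the true law.*

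*Proof.* The following problem is NP-complete [20]. Given $m$ triples $(i,j,k)$ of distinct indices, decide whether some permutation $\pi\in\mathbb R^n$ of $1,\dots,n$ has $\pi_j$ between $\pi_i$ and $\pi_k$ for each triple. Let the design be uniform on the $2m$ triangles

$$\pm\operatorname{conv}\{0,\ e_i-e_j,\ e_k-e_j\}.$$

Run the algorithm with $\eta=1/(8m)$ on simulated data, in which $x$ is one of the two nonzero vertices, each with probability $1/2$.

Suppose that $\pi$ exists, and let $\Sigma=\pi\pi^T+\gamma^2I$. A nonzero multiple of $\pi$ takes values of opposite signs at the two nonzero vertices. Hence, for sufficiently small $\gamma>0$, the whole simulated sample is within total variation distance $\eta$ of a true sample, and the true probability of $x=0$ is at most $\eta$. With probability at least $1/2$, the fitted model therefore gives $x=0$ probability at most $2\eta$.

Draw $y\sim\mathcal N(\hat c,\hat\Sigma)$, to polynomially many digits. By a union bound, with probability at least $1-2m\cdot2\eta=1/2$, the origin solves $\mathrm{QP}(\hat G,y,\Omega)$ for none of the triangles. The gradient at the origin is $y$. So, for every triple, one of $y_i-y_j$ and $y_k-y_j$ is negative and the other is positive. Sorting $y$ gives a valid permutation with constant probability. Since a permutation can be checked, NP = RP. □

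The covariance in this proof is nearly singular, and the algorithm has to output a model of the given form. Both restrictions can be removed under an average-case assumption. We use the following form of the noisy XOR hypothesis; see [1] for its origin and [8] for supporting lower bounds.

**Hypothesis 4.1.** *For every integer $a\ge1$ there is $k\ge3$ such that no randomized polynomial-time algorithm distinguishes the following two distributions with advantage at least $1/4$ for all large $m$. Both consist of $m^a$ pairs $(E,y)$, with independent uniform $k$-subsets $E\subset\{1,\dots,m\}$.*

(i) *A vector $s\in\{\pm1\}^m$ is drawn uniformly once. Each $y$ equals $\prod_{i\in E}s_i$, with its sign reversed independently with probability $1/4$.*

(ii) *The labels $y$ are independent uniform signs.*

A *predictor* receives the observations and a further polytope $\Omega$ drawn from the design, and outputs a random point $\hat x$. Every estimator yields a predictor, by drawing a cost vector from the fitted model and solving the resulting QP.

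**Theorem 4.3.** *Assume Hypothesis 4.1 and fix $\beta_0\in(0,1)$. There is no polynomial predictor such that, for every design and every $\Sigma$ with $(1-\beta_0)I\preceq\Sigma\preceq(1+\beta_0)I$, the law of $(\Omega,\hat x)$ is within total variation distance $1/2$ of the law of $(\Omega,x)$.*

*Proof.* Fix $k\ge3$. We construct a polytope on which the law of the solution depends on $s$ only through a prescribed parity.

*One block.* Let the cost vector have coordinates $\zeta_0,\zeta_1,\zeta_1',\dots,\zeta_m,\zeta_m'$, each of variance one. Let $\operatorname{Cov}(\zeta_i,\zeta_i')=\beta s_i$, and let all other covariances vanish. For $E=\{i_1<\dots<i_k\}$ and $i_{k+1}:=i_1$, put

$$z_0:=\tau\zeta_0,\qquad z_j:=\zeta_{i_j}'+\zeta_{i_{j+1}}\quad(j=1,\dots,k).$$

Let $u_0,\dots,u_k$ be the coefficient vectors of these linear forms, and set $\Omega_E:=\operatorname{conv}\{\pm u_0,\dots,\pm u_k\}$. The solution is $\pm u_{j^*}$, where $j^*$ maximizes $|z_j|$. By symmetry, its sign is uniform and independent of $j^*$.

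The covariance matrix $\Gamma$ of $(z_1,\dots,z_k)$ has diagonal entries $2$. Its other nonzero entries are the numbers $\beta s_i$, $i\in E$, placed on the edges of a $k$-cycle. Replacing $z_j$ by $-z_j$ reverses two adjacent edge signs and leaves $j^*$ unchanged. Any two sign patterns with the same product are connected by such replacements. Thus the law of $j^*$ depends only on $\chi:=\prod_{i\in E}s_i$. Rotating the cycle preserves $\chi$, so $j^*$ is uniform on $\{1,\dots,k\}$ given $j^*\ne0$.

It remains to compare the probabilities $q_\chi:=\mathbb P(j^*=0)$. By dominated convergence,

$$\lim_{\tau\downarrow0}\tau^{-k}q_\chi=(2/\pi)^{k/2}\,\mathbb E|\zeta_0|^k\,(\det\Gamma)^{-1/2}.$$

In the expansion of $\det\Gamma$, only the two $k$-cycles depend on the signs, and they contribute $2(-1)^{k-1}\beta^k\chi$. So the determinants for $\chi=\pm1$ differ, and their ratio tends to $1$ as $\beta\to0$. Choose a small rational $\beta\in(0,\beta_0]$ and then a small rational $\tau>0$, independently of $m$, such that

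$$q_\chi=q+\chi\kappa,\qquad0<2|\kappa|<q<1/2 .$$

*Simulation.* Given a pair $(E,y)$, choose $j^*=0$ with probability $q+2y\kappa$. Otherwise choose $j^*$ uniformly from $\{1,\dots,k\}$. Return $\pm u_{j^*}$ with a uniform sign. In case (i), $\mathbb E[y\mid E,s]=\chi/2$, so this is exactly the law of the solution on $\Omega_E$. The constants $q$ and $\kappa$ can be estimated by Monte Carlo to any inverse-polynomial accuracy, so the total simulation error below can be made $o(1)$.

*Reduction.* Take $m$ independent blocks with the same $s$. Then $n=m(2m+1)$, and the eigenvalues of $\Sigma$ lie in $[1-\beta,1+\beta]$. Let $\Omega$ be the product of $m$ independently drawn polytopes $\Omega_E$. It is described by $O(2^km+n)$ inequalities and has bit length at most $m^5$ for large $m$.

Suppose that a predictor as in the statement exists. For large $m$, its $N$ observations and one test polytope can be simulated from $m(N+1)\le m^a$ pairs, where $a$ does not depend on $k$. Choose $k$ for this $a$ by Hypothesis 4.1.

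Form the test polytope from $m$ unused pairs $(E_l,y_l)$, withhold their labels, and run the predictor for at most its time bound. Let $Y_l=1$ if the $l$-th block of $\hat x$ is $\pm u_0$, and let $Y_l=0$ otherwise. Accept if

$$\frac\kappa m\sum_{l=1}^my_l(Y_l-q)\ge\frac{\kappa^2}4 .$$

In case (ii), the withheld labels are independent of $\hat x$, so the acceptance probability is $o(1)$.

In case (i), fix $s$ and first replace $\hat x$ by a true solution. The terms $\kappa y_l(Y_l-q)$ are then independent and bounded, with mean $\kappa^2/2$, so the acceptance probability is $1-o(1)$. Given $\Omega$, the withheld labels are independent of $\hat x$. The assumed total variation bound therefore gives acceptance probability at least $1/2-o(1)$ for $\hat x$ itself. This contradicts Hypothesis 4.1. □
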